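# A Second Threshold at n = (d−1)m in the Training and Generalization Errors of Linearized ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training error of a small ReLU network has been described as converging linearly to its projection on the nullspace of the Neural Tangent Kernel (NTK). We prove a sharp lower bound on the time this takes. We study the linearized first layer of a network with $m$ neurons, trained on $n$ noisy samples with inputs uniform on the sphere of $\mathbb R^d$. The dimension $d\ge3$ is fixed, and $n,m$ grow proportionally. Although the model has $dm$ parameters, between times $m^{1/(d-1)}$ and $m^{3/(d-1)}$ its training error is that of a model with $(d-1)m$ parameters. For $d\ge5$, it reaches its final value at the second time scale. For $d\ge10$, the median test error after complete training has two peaks of diverging height, at $n\approx(d-1)m$ and $n\approx dm$. It is bounded on average over sample sizes before and between them, and bounded after them.

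## I. INTRODUCTION

The NTK matrix [2] explains why wide networks fit their data at a linear rate: its eigenvalues stay away from zero [3]. Martin Xavier, Chamoin and Fribourg [1] consider small networks, whose NTK matrix is singular. Assuming that the nonzero eigenvalues stay above some $\lambda^*>0$, they bound the training error by a geometrically decaying term and the norm $b$ of its projection on the nullspace. They also report a numerical learning curve with two peaks.

This leaves open how soon the level $b$ can be reached, and whether a network of fixed input dimension provably has a second peak. We answer both questions in the case most favorable to the analysis of [1], where the NTK matrix is constant during training.

The answers have a common cause. Rotating a neuron gives $d-1$ tangent features, which jump across its hyperplane. Rescaling it gives one more, which is continuous. The continuous features are smoother and fit noise much more slowly.

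### Contribution

Fix $d\ge3$, let $n/m\to\gamma\in(0,\infty)$, and put $h=m^{-1/(d-1)}$. We consider the linearized first layer, with uniform inputs and with labels given by a target in the NTK's function space plus Gaussian noise.

1) The NTK matrix has about $\min\{n,(d-1)m\}$ eigenvalues of order $h$. For $d\ge5$, the following ones, up to index $\min\{n,dm\}$, are typically of order $h^3$ (Theorem 1).

2) The training error has a plateau between times $h^{-1}$ and $h^{-3}$, whose height we compute. For $d\ge5$ and $\gamma>d-1$, it lies strictly above $b$, and approaching $b$ takes time of order exactly $h^{-3}$ (Theorem 2).

3) The median test error blows up as $\gamma\downarrow d-1$ and, for $d\ge5$, as $\gamma\downarrow d$. For $d\ge10$, upper bounds separate these two peaks (Theorem 3). Below $n=dm$, the upper bounds concern averages over $n$.

### Comparison with related work

Montanari and Zhong [4] analyze the same model when the dimension grows polynomially with $n$, and locate the interpolation transition at $n\approx dm$ up to logarithmic factors. Triple descent has also been analyzed in high dimension [5], [6]. In those limits, the ratio of $(d-1)m$ to $dm$ tends to one. Karhadkar, Murray and Montúfar [7] bound the smallest NTK eigenvalue in any dimension, but in our setting their bounds require $m\gg n$. Holzmüller [8] proves that a peak at the number of parameters is universal for nondegenerate features.

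Several ingredients are known. At infinite width, the ReLU random feature kernel has faster spectral decay than the NTK [9], [10]. Blocks of features with very different scales can produce several peaks [11], [12]. Controlling small singular values through distances between rows is a standard method [13].

To our knowledge, the threshold $(d-1)m$ is new. The main difficulty is to bound those distances up to the exact thresholds when each row and each column of the Jacobian depends on only $d-1$ random numbers. Lemma 3 does this.

## II. PRELIMINARIES

### A. Notation

Throughout, $d\ge3$ is fixed, $m$ is large, and
$$s=d-1,\qquad h=m^{-1/s},\qquad \gamma_1=d-1,\qquad \gamma_3=d .$$
The index $j\in\{1,3\}$ refers to the scale $h^j$ and its threshold $\gamma_j$.

The unit sphere $\mathbb S\subset\mathbb R^d$ carries the uniform probability measure. We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb S;\mathbb R^d)$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $P_w=I-ww^\top$, and let $\mu_i(A)$ be the $i$-th largest eigenvalue of $A$.

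Positive constants $c,C$ may depend on $d$, on an upper bound for $n/m$, and on a moment order $p$. We write $a\ll b$ when $a/b\to0$ as $m\to\infty$. The symbols $O_P,o_P$ denote orders in probability.

### B. One-hidden Layer Neural Networks

The network of [1] is $m^{-1/2}\sum_ra_r\max\{w_r^\top x,0\}$, with fixed signs $a_r$ and Gaussian initial weights. Its first-layer gradient depends only on the directions of the weights, so we take $w_r\in\mathbb S$. Absorbing the signs into the parameters, the linearized model is $x\mapsto z(x)^\top u$, where
$$z(x)=m^{-1/2}\big(\mathbb I\{w_r^\top x\ge0\}\,x\big)_{r\le m}\in\mathbb R^{dm}.$$
Let $J_n$ have rows $z(x_1)^\top,\dots,z(x_n)^\top$. The NTK matrix is $H_n=J_nJ_n^\top$. The following assumptions hold throughout.

**Assumption A1:** All $x_i$ and $w_r$ are independent and uniform on $\mathbb S$.

**Assumption A2:** The labels are $y_i=f^*(x_i)+\tau\xi_i$, with fixed $\tau>0$ and independent standard Gaussian $\xi_i$. The target is $f^*(x)=\int\mathbb I\{w^\top x\ge0\}\,x^\top g^*(w)\,dw$ for a fixed $g^*\in L^2(\mathbb S;\mathbb R^d)$.

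These targets form the Hilbert space of the infinite-width NTK. With $u^*=m^{-1/2}(g^*(w_r))_r$, the variance formula for an i.i.d. average gives
$$(f^*(x_i))_{i\le n}=J_nu^*+\delta,\qquad \mathbb E|u^*|^2=\|g^*\|^2,\qquad \mathbb E|\delta|^2\le \tfrac nm\|g^*\|^2. \tag{1}$$

### C. Gradient Descent

Gradient descent (GD) on $\frac12|J_nu-y|^2$ starts at $u_0=0$ and has step $0<\eta\le1/n$. Since $\operatorname{tr}H_n\le n$, we have $0\preceq\eta H_n\preceq I$. The error after $k$ steps is
$$v_k=-(I-\eta H_n)^ky .$$
We call $T=k\eta$ the training time. The iterates converge to the least-squares solution of minimum norm, and $|v_k|$ converges to the level $b$ of [1].

This is the lazy regime [14] of the ReLU network. Indeed, multiply the initial weights by a large factor and subtract the initial output. The sequence $u_k$ is bounded and does not depend on the factor. For a large enough factor, depending on the sample, no activation changes at the training inputs or at a given test input. The two trainings then coincide.

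**Problem 1:** Determine the time needed for $|v_k|^2/n$ to approach $b^2/n$, and locate the peaks of the test error.

### D. Classical Tools

Let $\omega(t)\propto(1-t^2)^{(d-3)/2}$ be the density of $w^\top x$. Let $G_l$ be its orthogonal polynomials, with $G_l(1)=1$. By the Funk–Hecke formula, the integral operator on $L^2(\mathbb S)$ with kernel $\vartheta(w^\top x)$ has eigenvalues $\int\vartheta G_l\,\omega\,dt$. The derivative formula and interior bounds for Jacobi polynomials [15, (4.21.7) and Theorem 7.32.2] give
$$|G_l^{(i)}(t)|\le C(1+l)^{i-(d-2)/2}\qquad(|t|\le\tfrac12,\ 0\le i\le d). \tag{2}$$

For martingale differences $X_r$ and nonnegative variables $Y_r$, we use [16]
$$\Big\|\sum X_r\Big\|_p\le C\Big\|\sum X_r^2\Big\|_{p/2}^{1/2}\quad(p\ge2),\qquad \Big\|\sum\mathbb E[Y_r\mid\mathcal F_{r-1}]\Big\|_p\le C\Big\|\sum Y_r\Big\|_p\quad(p\ge1). \tag{3}$$

Finally, define the regularized squared distance
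$$D_n(t)=\min_{a\in\mathbb R^n}\Big\{t(1+|a|^2)+\Big|z(x_{n+1})-\sum_{i\le n}a_iz(x_i)\Big|^2\Big\}. \tag{4}$$
For $t>0$, the Schur complement formula shows that $1/D_n(t)$ is the last diagonal entry of $(H_{n+1}+tI)^{-1}$. The function $D_n$ is concave and increasing, and $D_n(t)/t\ge1$ is nonincreasing. Also, $D_n(t)$ is stochastically nonincreasing in $n$.

## III. TRAINING ERROR

Splitting $x=P_{w_r}x+(w_r^\top x)w_r$ in each block of $z(x)$ gives
$$H_n=H^{(1)}+H^{(3)},\qquad \operatorname{rank}H^{(1)}\le sm,\qquad \operatorname{rank}H^{(3)}\le m .$$
Here $H^{(1)}$ is the Gram matrix of the tangential parts and $H^{(3)}$ is that of the radial parts.

### A. Upper Bounds on the Eigenvalues

For an integer $L\ge1$, partition $\mathbb S$ into at most $L$ cells of diameter at most $\delta_L=CL^{-1/s}$, with $C\ge1$. Let $\iota_x$ be the indicator of the union of the cells contained in $\{w:w^\top x>\delta_L\}$. Then
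$$0\le\mathbb I\{w^\top x\ge0\}-\iota_x(w)\le\mathbb I\{|w^\top x|\le2\delta_L\}. \tag{5}$$
The fields $w\mapsto\iota_x(w)x$ are constant on cells, so they all lie in one space of dimension at most $dL$.

**Lemma 1:** For $j\in\{1,3\}$ and $1\le i\le n$, we have $\mathbb E\,\mu_i(H^{(j)})\le Ch^j(m/i)^{1+j/s}$.

*Proof:* Replace the activation indicators by $\iota_{x_i}(w_r)$ in the feature matrix of $H^{(j)}$. The new matrix has rank at most $dL$. The band in (5) has measure at most $C\delta_L$. On it, tangential parts have norm at most $1$ and radial parts at most $2\delta_L$. The expected squared Frobenius error is therefore at most $Cn\delta_L^j$, and
$$\mathbb E\sum_{l>dL}\mu_l(H^{(j)})\le CnL^{-j/s}.$$
For $i\ge2d$, take $L=\lfloor i/(2d)\rfloor$. For $i<2d$, use $\operatorname{tr}H_n\le n$. ∎

### B. Lower Bounds on the Distances

We detect the singularity of a feature along $w^\top x=0$ with a test field that is almost orthogonal, for most $x$, to any given field.

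**Lemma 2:** For $0<\rho\le\frac12$, there is a function $\vartheta$ supported on $[-\rho,\rho]$, with $|\vartheta|\le C\rho^{-1/2}$, such that
$$\int_0^1\vartheta(t)(1-t^2)\,\omega(t)\,dt=\rho^{1/2},\qquad \int_0^1\vartheta(t)\,t\,\omega(t)\,dt=\rho^{3/2}. \tag{6}$$
Moreover, both the tangential field $\psi_x(w)=\vartheta(w^\top x)P_wx$ and the radial field $\psi_x(w)=\vartheta(w^\top x)w$ satisfy
$$\int\langle\psi_x,F\rangle^2\,dx\le C\rho^s\|F\|^2\qquad\text{for all }F\in L^2(\mathbb S;\mathbb R^d). \tag{7}$$

*Proof:* Choose a bounded function $\kappa$ supported on $[-1,1]$ with
$$\int_0^1\kappa=\int_0^1t\kappa=1,\qquad \int_0^1t^2\kappa=0,\qquad \int_{-1}^1t^i\kappa=0\quad(0\le i<d).$$
This is possible because finitely many moments can be prescribed separately on $[0,1]$ and $[-1,0]$. Put $\vartheta(t)=\rho^{-1/2}\kappa(t/\rho)/\omega(t)$. A change of variable gives (6).

The eigenvalues of the associated operator are $\rho^{-1/2}\int\kappa(t/\rho)G_l(t)\,dt$. If $1+l\ge1/\rho$, then (2) bounds their absolute values by $C\rho^{1/2}(1+l)^{-(d-2)/2}\le C\rho^{s/2}$. Otherwise, Taylor's formula and the vanishing moments give the bound $C\rho^{d+1/2}(1+l)^{d-(d-2)/2}\le C\rho^{s/2}$.

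The operator thus has norm at most $C\rho^{s/2}$. Applying it to the coordinates of $P_wF(w)$, or to $w^\top F(w)$, proves (7). ∎

**Lemma 3:** There is $c_0=c_0(d)\in(0,1]$ with the following property. Let $j\in\{1,3\}$, $0<\varepsilon\le1$ and $n\le(\gamma_j-\varepsilon)m$. For all $K\ge1$ and $p\ge2$,
$$\mathbb P\big(D_n(m^{-3})<c_0\varepsilon^4(h/K)^j\big)\le C\varepsilon^{-2p}\Big[K^{j-s+1/2}+h\big(K^{j+1}h^{s-2}\log^2m\big)^{p/2}\Big]. \tag{8}$$

*Proof:* By monotonicity, we may take $n=\lfloor(\gamma_j-\varepsilon)m\rfloor\ge m$. Write $x=x_{n+1}$ and $\rho=h/K$.

*Step 1: a regression whose samples are the neurons.* Let $B_w=P_w$ if $j=1$, and $B_w=P_w+h^{-1}ww^\top$ if $j=3$. Put
$$\varphi(w)=\mathbb I\{w^\top x\ge0\}B_wx .$$
Let $\Phi(w)$ be the $d\times n$ matrix with columns $\mathbb I\{w^\top x_i\ge0\}B_wx_i$, and set
$$q=\min_a\Big\{m^{-2}|a|^2+\sum_{r\le m}|\varphi(w_r)-\Phi(w_r)a|^2\Big\}.$$
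Since $|B_wv|^2\le h^{1-j}|v|^2$,
$$D_n(m^{-3})\ge h^{j-1}q/m. \tag{9}$$

Let $a^{(r)}$ be the minimizer when only $w_1,\dots,w_{r-1}$ are used. Define
$$\Gamma_r=m^{-2}I+\sum_{l<r}\Phi(w_l)^\top\Phi(w_l),\qquad \chi_r(w)=\big(I+\Phi(w)\Gamma_r^{-1}\Phi(w)^\top\big)^{-1},$$
and the field $g_r=\chi_r(\varphi-\Phi a^{(r)})$. Note that $0\prec\chi_r\preceq I$ and that $\chi_r$ does not depend on $x$.

Put $v=\varphi(w_r)-\Phi(w_r)a^{(r)}$. Adding neuron $r$ raises the minimum by
$$\min_a\{a^\top\Gamma_ra+|v-\Phi(w_r)a|^2\}=v^\top\chi_r(w_r)v\ge|g_r(w_r)|^2 .$$
Consequently,
$$\sum_r|g_r(w_r)|^2\le q. \tag{10}$$

*Step 2: $\|q\|_p\le Cmh$ for every $p$.* Divide the cap of radius $t\le1$ around $x$ according to the $2^s$ orthants of $x^\perp$. If every part contains a training input, then $0$ lies in the convex hull of the projections of these inputs on $x^\perp$. Hence $x=\sum a_ix_i$, with $a_i\ge0$ and $\sum a_i\le2$, using only inputs in the cap.

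Let $\Delta$ be the least such radius, and take the corresponding $a$. If there is none, set $\Delta=1$ and $a=0$. Then $\mathbb P(\Delta>t)\le2^se^{-cnt^s}$, so $\Delta/h$ has bounded moments of every order.

If $|w^\top x|>\Delta$, all the inputs used have the same activation as $x$, so $\varphi(w)=\Phi(w)a$. Otherwise the difference has norm at most $C(1+\Delta/h)$. Thus
$$q\le4m^{-2}+C(1+\Delta/h)^2\,\#\{r:|w_r^\top x|\le\Delta\}.$$
Given the inputs, this count is binomial with mean at most $Cm\Delta$. Since $mh\ge1$, the claim follows.

*Step 3: the mean of the main term.* By orthogonal invariance,
$$\mathbb E\chi_r(w)=\alpha_rP_w+\beta_rww^\top,\qquad \alpha_r,\beta_r\in[0,1].$$
The Woodbury identity gives $\chi_r(w_r)=I-\Phi(w_r)\Gamma_{r+1}^{-1}\Phi(w_r)^\top$. Taking traces and using the exchangeability of $w_1,\dots,w_r$, we obtain
$$s\alpha_r+\beta_r\ge d-n/r .$$
For $r\ge(1-\varepsilon/(2d))m$, we have $n/r\le\gamma_j-\varepsilon/2$. If $j=1$, it follows that $\sum_r\alpha_r\ge c\varepsilon^2m$. If $j=3$, the same bound holds for $\sum_r\alpha_r$ or for $\sum_r\beta_r$.

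Let $\psi=\psi_x$ be the tangential field of Lemma 2 when the bound holds for $\sum_r\alpha_r$, and the radial field otherwise. Put
$$S=\sum_r\psi(w_r)^\top\chi_r(w_r)\varphi(w_r).$$
By (6), $\mathbb E[S\mid x]$ equals $\rho^{1/2}\sum\alpha_r$ or $h^{-1}\rho^{3/2}\sum\beta_r$, respectively. In all cases,
$$\mathbb E[S\mid x]=\mathbb ES\ge A:=c\,\varepsilon^2m\,h^{1/2}K^{-j/2}. \tag{11}$$

*Step 4: concentration of $S$.* In this step, abbreviate $\chi_r(w_r)$ to $\chi_r$. The determinant lemma gives
$$-\sum_r\log\det\chi_r=\log\det(m^2\Gamma_{m+1})=:\Lambda .$$
Also, concavity of $\log\det$ shows that $\operatorname{tr}(Y-X)\le\log\det Y-\log\det X$ whenever $0\prec X\preceq Y\preceq I$.

Delete one training input or one neuron, and mark the resulting quantities with a prime.

- Deleting $x_i$ increases every $\chi_r$, because it restricts the maximum in $v^\top\Phi\Gamma_r^{-1}\Phi^\top v=\max_a\{2v^\top\Phi a-a^\top\Gamma_ra\}$ to $a_i=0$. It lowers $\Lambda$ by at most $\log(1+m^3h^{-2})$.
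- Deleting $w_l$ leaves $\chi_r$ unchanged for $r<l$ and decreases it for $r>l$. Since $\Lambda'\le\Lambda$, the total decrease of these log-determinants is at most $-\log\det\chi_l\le C\log m$. We set $\chi_l'=0$.

In both cases, $\sum_r\|\chi_r-\chi_r'\|_{\rm op}\le C\log m$, and these matrices do not depend on $x$.

On the support of $\psi$ we have $|\varphi|\le2$. So for each fixed $w$, the $L^p$ norm in $x$ of $|\psi(w)||\varphi(w)|$ is at most $C\rho^{1/p-1/2}$. Minkowski's inequality gives $\|S-S'\|_p\le C\rho^{1/p-1/2}\log m$.

Reveal $x$ first, and then the other $n+m$ variables one at a time. Each martingale difference of $S$ has $L^p$ norm at most $2\|S-S'\|_p$, where $S'$ omits the variable being revealed. By (3),
$$\|S-\mathbb ES\|_p\le C\sqrt m\,\rho^{1/p-1/2}\log m. \tag{12}$$

*Step 5: the remainder.* Use (5) with $L=m$. Put $\varphi^0(w)=\iota_x(w)B_wx$ and $\varphi^1=\varphi-\varphi^0$. Then $\varphi^0$ vanishes on the support of $\psi$, while $\varphi^1$ is bounded by $C$ and supported on a set of measure at most $Ch$. Define
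$$e_r=\chi_r(\Phi a^{(r)}-\varphi^0)=\chi_r\varphi^1-g_r .$$
It follows that
$$\sum_r\psi(w_r)^\top g_r(w_r)=S-\sum_r\langle\psi,e_r\rangle-M, \tag{13}$$
where $M=\sum_r\big[\psi(w_r)^\top e_r(w_r)-\langle\psi,e_r\rangle\big]$. This is a sum of martingale differences for the filtration generated by all the inputs and $w_1,\dots,w_r$.

By (10), Step 2 and the bound on $\varphi^1$, the sum $\sum_r|e_r(w_r)|^2$ has $L^p$ norm at most $Cmh$ for every $p$. The two inequalities in (3) now give
$$\Big\|\sum_r\|e_r\|^2\Big\|_p\le Cmh,\qquad \|M\|_p\le C\sqrt{mh/\rho}=C\sqrt{mK}. \tag{14}$$

The first expression for $e_r$ places it in a subspace of dimension at most $n+dm$ that does not depend on $x$. Let $\Pi_r$ be the orthogonal projection on this subspace. Applying (7) to an orthonormal basis gives
$$\mathbb E\|\Pi_r\psi\|^2\le Cm\rho^s=CK^{-s}.$$
Moreover,
$$\Big(\sum_r\langle\psi,e_r\rangle\Big)^2\le\sum_r\|\Pi_r\psi\|^2\cdot\sum_r\|e_r\|^2 .$$
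By (14) with moment order $2s$, the second factor exceeds $mhK^{1/2}$ with probability at most $CK^{-s}$. Markov's inequality for the first factor then yields
$$\mathbb P\Big(\Big|\sum_r\langle\psi,e_r\rangle\Big|>A/4\Big)\le C\varepsilon^{-4}K^{j-s+1/2}. \tag{15}$$

*Step 6: conclusion.* A binomial tail bound gives $\sum_r|\psi(w_r)|^2\le Cm$, except with probability $e^{-cm\rho}\le C(m\rho)^{-p/2}$. Since $m=h^{-s}$, this probability is bounded by the second term on the right of (8). By (12) and (14), so are the probabilities of $|S-\mathbb ES|>A/4$ and of $|M|>A/4$.

Outside these three events and the event in (15), the sum (13) is at least $A/4$. The Cauchy–Schwarz inequality and (10) give $q\ge cA^2/m\ge c\varepsilon^4mhK^{-j}$, with $c$ depending only on $d$. Now apply (9). ∎

**Proposition 1:** Let $j\in\{1,3\}$, $d\ge j+2$, $0<\varepsilon\le1$ and $n\le(\gamma_j-\varepsilon)m$.

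(i) With $\nu=1/(60s)$, we have $\mathbb E\,(h^j/D_n(t))^\nu\le C\varepsilon^{-5}$ for all $t\ge m^{-3}$.

(ii) If $d\ge10$ and $\varepsilon$ is fixed, then $H_n$ is invertible with probability tending to one, and $\operatorname{tr}H_n^{-1}=O_P(m/h^j)$.

*Proof:* Put $U=(c_0\varepsilon^4h^j/D_n(m^{-3}))^{1/j}$, so that (8) bounds $\mathbb P(U>K)$.

(i) Take $p=2$. For $K\le h^{-1/3}$, the ratio of the second term in (8) to the first is $K^{s+1/2}h^{s-1}\log^2m\le C$. Since $s\ge j+1$, we get $\mathbb P(U>K)\le C\varepsilon^{-4}K^{-1/2}$ in this range.

We always have $U\le m^3=h^{-3s}$. For $1\le K\le h^{-3s}$,
$$\mathbb P(U>K)\le\mathbb P\big(U>K^{1/(9s)}\big)\le C\varepsilon^{-4}K^{-1/(18s)} .$$
Integration gives $\mathbb EU^{j\nu}\le C\varepsilon^{-4}$, which implies (i).

(ii) Here $s\ge9$. For $K\le K_*:=h^{-5/3}$, we have $K^{j+1}h^{s-2}\le h^{1/3}$. Taking $p$ large in (8) gives
$$\mathbb P(U>K)=O\big(K^{-(s-7/2)}\big)\qquad(1\le K\le K_*).$$
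Since $\frac53(s-\frac72)>s$, we have $\mathbb P(U>K_*)=o(1/m)$. Since $s-\frac72>3$, we have $\mathbb E[U^j\,\mathbb I\{U\le K_*\}]=O(1)$.

Each diagonal entry of $(H_n+m^{-3}I)^{-1}$ is distributed as $1/D_{n-1}(m^{-3})$. A union bound and Markov's inequality give
$$\operatorname{tr}(H_n+m^{-3}I)^{-1}=O_P(m/h^j)=o_P(m^3).$$
With probability tending to one, this forces $H_n\succeq m^{-3}I$, and hence $H_n^{-1}\preceq2(H_n+m^{-3}I)^{-1}$. ∎

### C. The Two Scales

**Theorem 1:** Let $d\ge3$ and $n/m\to\gamma\in(0,\infty)$. For a deterministic $t=t_m\ge0$, let $N(t)$ count the eigenvalues of $H_n$ larger than $t$. In probability,
$$\frac{N(t)}m\longrightarrow\begin{cases}0&\text{if }t\gg h,\\ \min\{\gamma,d-1\}&\text{if }h^3\ll t\ll h,\\ \min\{\gamma,d\}&\text{if }t\ll h^3\text{ and }d\ge5.\end{cases}$$

*Proof:* If $t\gg h^j$, Lemma 1 shows that $H^{(j)}$ has $o_P(m)$ eigenvalues above $t/2$. Weyl's inequality and the rank bounds give all three upper bounds.

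For the lower bounds, let $t\ll h^j$. We may assume $t\ge m^{-3}$. Put $n'=\min\{n,\lfloor(\gamma_j-\varepsilon)m\rfloor\}$. The expected number of eigenvalues of $H_{n'}$ that are at most $t$ is bounded by
$$2t\,\mathbb E\operatorname{tr}(H_{n'}+tI)^{-1}=2n'\,\mathbb E\frac t{D_{n'-1}(t)}\le Cm\,\varepsilon^{-5}(t/h^j)^\nu=o(m).$$
Here we used $t/D_{n'-1}(t)\le1$ and Proposition 1(i). By interlacing, $N(t)\ge n'-o_P(m)$. Finally, let $\varepsilon\to0$. ∎

Every $t>0$ in one of these ranges admits $t_-\ll t\ll t_+$ in the same range, and only $o_P(m)$ eigenvalues lie in $(t_-,t_+]$. In particular, suppose that $\gamma>\gamma_j$ and that $t>0$ is in the second range ($j=1$) or the third ($j=3$). Then
$$\mathbb E\frac t{D_n(t)}=\frac{\mathbb E\operatorname{tr}\,t(H_{n+1}+tI)^{-1}}{n+1}\longrightarrow1-\frac{\gamma_j}\gamma. \tag{16}$$

**Theorem 2:** Let $d\ge3$ and $n/m\to\gamma\in(0,\infty)$. For deterministic training times $T=k\eta$, in probability,
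$$\frac{|v_k|^2}n\longrightarrow\begin{cases}\tau^2&\text{if }1\le T\ll h^{-1},\\ \tau^2\big(1-\frac{d-1}\gamma\big)_+&\text{if }h^{-1}\ll T\ll h^{-3},\\ \tau^2\big(1-\frac d\gamma\big)_+&\text{if }h^{-3}\ll T\le\infty\text{ and }d\ge5.\end{cases}$$

*Proof:* By (1), the target contributes to $v_k$ a vector of norm at most $|u^*|/\sqrt T+|\delta|=O_P(1)$. The noise contributes a vector of squared norm
$$\tau^2\sum_i\big(1-\eta\mu_i(H_n)\big)^{2k}+O_P(\sqrt n).$$
Each summand lies between $1-2T\mu_i$ and $e^{-2T\mu_i}$. Apply Theorem 1 at $t_-\ll1/T\ll t_+$, or at $t=0$ if $T=\infty$. ∎

**Remark 1:** Let $d\ge5$ and $\gamma>d-1$. Then $(|v_k|^2-b^2)/n$ stays bounded away from zero for $T\ll m^{3/(d-1)}$, and tends to zero for $T\gg m^{3/(d-1)}$. Thus no refinement of the estimate in [1] can give a shorter convergence time. The slow eigenvalues form a positive fraction of the spectrum, so discarding a few of them does not help.

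**Example 1:** Take $d=3$, the input dimension used in [1], and $n\approx\frac52m$. There are more parameters than samples. Nevertheless, the mean squared training error stays at $\tau^2/5$ throughout $m^{1/2}\ll T\ll m^{3/2}$.

## IV. GENERALIZATION ERROR

For a deterministic $\lambda=\lambda_m\ge0$, let $\hat u$ minimize $|J_nu-y|^2+\lambda|u|^2$. For $\lambda=0$, take the minimizer of minimum norm, which is the limit of GD. The test error at a fresh input, averaged over the label noise, is
$$R_n=\mathbb E_\xi\big(y_{n+1}-z(x_{n+1})^\top\hat u\big)^2 .$$
Let $\mathcal M_n$ be a median of $R_n$ over the inputs and the initialization. We first complement Proposition 1 with upper bounds.

**Lemma 4:** Let $n/m\to\gamma\in(0,\infty)$. Then $D_n(t)=O_P(t)$ in each of these cases:

(a) $t\ge h$;

(b) $t\ge h^3$ and $\gamma>d-1$;

(c) $t\ge h^5$, $\gamma>d$ and $d\ge5$.

*Proof:* Since $D_n(t)/t$ is nonincreasing, it suffices to treat $t=h,h^3,h^5$. Set $n_0=0,sm,dm$, respectively. Successive Schur complements give
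$$\sum_{k=0}^n\mathbb E\log\frac{D_k(t)}t=\mathbb E\log\det(I+H_{n+1}/t)\le sm\log\frac ht+m\log_+\frac{h^3}t+Cm. \tag{17}$$
For the inequality, split $H_{n+1}=H^{(1)}+H^{(3)}$ and use the subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices. A nonzero eigenvalue $\mu$ of $H^{(j)}$ contributes at most $\log_+(h^j/t)+\log(1+\mu/h^j)$. By Lemma 1 and Jensen's inequality, the latter terms have total expectation at most $Cm$.

For $k<n_0$, take $j=1$ if $k<sm$ and $j=3$ otherwise, and put $\varepsilon_k=\min\{1,\gamma_j-k/m\}$. Proposition 1(i) and Jensen's inequality give
$$\mathbb E\log\frac{D_k(t)}t\ge\log\frac{h^j}t-C\log\frac2{\varepsilon_k}.$$
Since $\sum_{k<n_0}\log(2/\varepsilon_k)\le Cm$, these terms account for the right side of (17) up to $Cm$. The remaining terms are nonnegative and nonincreasing in $k$. Hence
$$(n+1-n_0)\,\mathbb E\log(D_n(t)/t)\le Cm,$$
and Markov's inequality concludes. ∎

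**Theorem 3:** In (i) and (iii), let $n/m\to\gamma<\infty$.

(i) *Peaks.* Let $j\in\{1,3\}$, $d\ge j+2$, $\gamma>\gamma_j$ and $0\le\lambda\ll h^j$. Then
$$\liminf_{m\to\infty}\mathcal M_n\ge\frac{\tau^2\gamma}{2(\gamma-\gamma_j)} .$$

(ii) *Before and between the peaks.* Let $d\ge10$ and $0\le\lambda\le h^3$. For every compact interval $\mathcal I$ contained in $(0,d-1)$ or in $(d-1,d)$,
$$\frac1m\sum_{n:\ n/m\in\mathcal I}\mathcal M_n=O(1).$$

(iii) *After the peaks.* We have $\mathcal M_n=O(1)$ if $d\ge5$, $\gamma>d$ and $\lambda\ge0$. The same holds if $d\ge3$, $\gamma>d-1$ and $\lambda\ge h^3$.

*Proof:* (i) The prediction at $x_{n+1}$ is $a^\top y$, where $a$ is the minimizer in (4) for $t=\lambda$. Thus $R_n\ge\tau^2V$, with $V=1+|a|^2=D_n'(\lambda)$. For $\lambda=0$, these identities hold by passing to the limit.

Put $t=\max\{\lambda,h^{j+2}\}$ and $t'=\sqrt{th^j}$, so that $t\ll t'\ll h^j$. Concavity and Lemma 4 give
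$$V\ge\frac{D_n(t')-D_n(t)}{t'}=\frac{D_n(t')}{t'}-o_P(1).$$
Both $V$ and $D_n(t')/t'$ are at least $1$. So (16) yields $\limsup\mathbb E[1/V]\le1-\gamma_j/\gamma$. The claim follows from
$$\tfrac12\le\mathbb P(R_n\le\mathcal M_n)\le\mathcal M_n\,\mathbb E[1/R_n].$$

(ii) Take $j=1$ if $\mathcal I\subset(0,d-1)$ and $j=3$ otherwise. Put $n_1=\lfloor m\max\mathcal I\rfloor+1$. By Proposition 1(ii), the matrix $W=(H_{n_1}+\lambda I)^{-1}$ exists with probability tending to one, and $\operatorname{tr}W=O_P(m/h^j)$.

Successive Schur complements write $y^\top Wy$ as the sum over $n<n_1$ of the squared prediction errors at $x_{n+1}$, each divided by $D_n(\lambda)$. Averaging over the noise and using (1),
$$\sum_{n<n_1}\frac{R_n}{D_n(\lambda)}\le(\tau^2+2|\delta|^2)\operatorname{tr}W+2|u^*|^2=O_P(m/h^j).$$

Choose a constant $B$ such that, for large $m$, with probability at least $0.9$ the matrix $W$ exists and this sum is at most $Bm/h^j$. Call this event $\Omega$. By Lemma 4 and the monotonicity of $D_n(t)$ in $n$ and $t$, we may enlarge $B$ so that $\mathbb P(D_n(\lambda)\le Bh^j)\ge0.9$ whenever $n/m\in\mathcal I$. Both events hold together with $R_n\ge\mathcal M_n$ with probability at least $0.3$. Therefore
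$$0.3\sum_{n/m\in\mathcal I}\mathcal M_n\le\mathbb E\sum_{n/m\in\mathcal I}R_n\,\mathbb I\{\Omega,\ D_n(\lambda)\le Bh^j\}\le B^2m .$$

(iii) Let $Q_\lambda=\lambda(H_{n+1}+\lambda I)^{-1}$, and let $Q_0$ be the projection on the nullspace of $H_{n+1}$. Let $\pi_\lambda$ be the last diagonal entry of $Q_\lambda$. When $\pi_\lambda>0$, the prediction error at $x_{n+1}$ is $(Q_\lambda y)_{n+1}/\pi_\lambda$, where $y$ now has $n+1$ entries.

By exchangeability and $\|Q_\lambda\|_{\rm op}\le1$, the numerator has second moment at most $\mathbb Ey_1^2$. It remains to show that $1/\pi_\lambda=O_P(1)$.

If $\lambda\ge h^3$ and $\gamma>d-1$, this is Lemma 4(b), since $\pi_\lambda=\lambda/D_n(\lambda)$.

If $\gamma>d$ and $d\ge5$, take $t=h^5$. We have $\pi_t\ge\pi_0$ and $\mathbb E\pi_0\ge1-dm/(n+1)$, so (16) gives $\pi_t-\pi_0=o_P(1)$. By Lemma 4(c), $1/\pi_t=O_P(1)$. Hence $1/\pi_\lambda\le1/\pi_0=O_P(1)$. ∎

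**Remark 2:** For every $d\ge3$, a penalty $h^3\le\lambda\ll h$ leaves the blow-up at $(d-1)m$ in place, while the median error at $n=dm$ is bounded. In this range of penalties, counting parameters gives the wrong location for the peak.

**Example 2:** Take $d=10$ and run GD to convergence. By (i) and a diagonal argument, $\mathcal M_n\to\infty$ along some sequences with $n/m\to9$ and $n/m\to10$. By (ii) and (iii), these are separate peaks. At $n\approx9.01\,m$, the model interpolates the data with about $m$ parameters to spare, by Proposition 1(ii). Its median test error is nevertheless at least $450\,\tau^2$ for all large $m$.

## V. CONCLUSION

In fixed dimension, the linearized first layer of a ReLU network has a threshold at $(d-1)m$ samples, below its parameter count. For $d\ge5$, crossing it multiplies the time needed to approach the final training error by a factor of order $m^{2/(d-1)}$. For $d\ge10$, it creates a separate peak of the median test error inside the interpolating regime.

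### Limitations and Future Work

The results concern frozen activations and uniform inputs. They do not explain the peaks near $n=d$ and $n=m$ observed in [1] for nonlinear training on controller data. The restrictions $d\ge5$ and $d\ge10$ come from the exponents in Lemma 3, and we do not know whether they are necessary. It also remains open whether Theorem 3(ii) holds at each sample size, and whether the upper bounds hold for the mean test error.
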